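\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bk}{{\bf k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tp}{{\mathsf T}}

\begin{document}

\title{Irreversibility of spike trains in a mean-field network
from the linearized Amari model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy production of the linearized stochastic Amari model is known
explicitly, but the noise of that model is chosen by hand, and it is not clear
what the result says about neurons. We study the time asymmetry of the complete
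spike record of a Hawkes network whose macroscopic limit is the Amari equation.
The network has $N$ neurons on a regular periodic grid, smooth weights of order
$1/N$, exponential synapses and a smooth sigmoidal rate, such as the logistic
function. It starts from rest, and we let first the recording time and then $N$
tend to infinity. We prove that the Lebowitz--Spohn generating function of the
record converges, on the interval $(0,1)$, to the infimum over all stationary
solutions of the Amari equation of an explicit functional of the linearized
dynamics. Nothing is assumed about the macroscopic dynamics: the stationary
solutions may be unstable, degenerate or non-isolated, and the field may
oscillate or be chaotic. It follows that the best error exponent for telling
the direction of time from the record has a finite and explicit limit. When one
linearly stable solution attracts all others, we also prove that the mean
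entropy production of the whole network converges to the trace formula of
Lucente, Gradenigo and Salasnich, with a noise covariance fixed by the firing
rates.
\end{abstract}

\maketitle

\section{Irreversibility of neural fields and of spiking neurons}
\label{sec:intro}

Neural activity looks different when it is played backward. This has been
measured both in large-scale imaging~\cite{Lynn21} and in the spike trains of
small populations~\cite{Lynn22}. The natural measure of the asymmetry is the
entropy production of Lebowitz and Spohn~\cite{LS}, which compares the
probability of a history with that of its reverse. To connect this quantity
with synaptic structure, Lucente, Gradenigo and Salasnich~\cite{LGS} added
Gaussian noise to the Amari neural field~\cite{Amari} and linearized it around a
homogeneous solution. They obtained a trace formula, which for translation
invariant couplings reduces to
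\begin{equation}
\sigma=-\sum_{\bk}\frac{(\im\lambda_\bk)^2}{\re\lambda_\bk},
\label{eq:LGS}
\end{equation}
where the $\lambda_\bk$ are the eigenvalues of the linearization. They stress
that the noise is to some extent arbitrary and that the model is not derived
from a microscopic one.

This leaves two questions. The first is whether Eq.~\eqref{eq:LGS} is the
irreversibility of any system of neurons. There are reasons for doubt. The field
retains a vanishing fraction of the microscopic variables, and diffusion
approximations of jump processes generally give the wrong entropy production
away from equilibrium~\cite{Horowitz}. The second question is what remains of
the linear theory when the field does not sit at a stable solution.
Equation~\eqref{eq:LGS} diverges at the onset of oscillations and has no meaning
beyond it.

We address both questions for the mean-field Hawkes network with exponential
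synapses, a standard microscopic model of the Amari equation. We take a regular
periodic grid, smooth weights and a smooth sigmoidal rate. The observable is the
\emph{raster}, that is, the time of every spike of every neuron. Our main result
determines, for long recordings and large networks, the Lebowitz--Spohn
generating function of the raster on the interval $(0,1)$. It is given by the
linearized model \emph{whatever the macroscopic dynamics}, provided that one
linearizes around every stationary solution, including the unstable ones, and
takes the smallest value. If one linearly stable solution attracts all others,
we also identify the mean entropy production with the trace formula of
Ref.~\cite{LGS}. In that regime no irreversibility is lost in passing from the
spikes to the activity field.

The convergence of such networks to the Amari equation was proved in
Ref.~\cite{CDLO}, and their Gaussian fluctuations on finite time intervals were
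found in Ref.~\cite{CO}. These limit theorems do not determine the likelihood
ratio of a long raster. The time asymmetry of spike trains has been studied for
maximum entropy Markov chains~\cite{CM}, and numerically for Hawkes
processes~\cite{CCM}. Entropy production for infinite-dimensional diffusions
with prescribed noise is treated in Refs.~\cite{DZZ,LG,LZZ}. The generating
function of a linear Langevin system is obtained from a Riccati
equation~\cite{JPS}, and we use the same device.

The closest earlier results concern finite-dimensional diffusions with vanishing
noise. Bertini and Di Ges\`u~\cite{BDG} studied entropy production on the scale
of the inverse noise. Raqu\'epas~\cite{Raq} reduced the generating function on
the scale of order one to quadratic problems at the critical points of a
potential, assuming that these are nondegenerate and that the potential controls
the nonconservative force. The form of our answer is the one suggested by that
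work. Here, however, there is no potential and no nondegeneracy assumption, the
dimension grows with $N$, and reversing the raster does not reverse the path of
the membrane potentials. We therefore use relative entropy in place of spectral
theory. The fact that nondegeneracy can be dispensed with is reminiscent of
Melin's inequality~\cite{Melin}.

Section~\ref{sec:network} defines the network and its entropy production.
Section~\ref{sec:linear} introduces the linearized model and states the results.
In Sec.~\ref{sec:near} we compute entropies near a stationary solution, which
gives the mean entropy production and one half of the main theorem. In
Sec.~\ref{sec:motion} we show that macroscopic motion costs an irreversibility
proportional to $N$, and in Sec.~\ref{sec:lower} we use this to prove the other
half. Section~\ref{sec:explicit} contains explicit formulas, and
Sec.~\ref{sec:conclusions} our conclusions.

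\section{Entropy production of a spike raster}
\label{sec:network}

Let $\Omega=\mathbb R^d/\mathbb Z^d$, and measure time in units of the synaptic
time constant. The following assumptions hold throughout.
\begin{itemize}
\item The synaptic kernel $w(\bx,\by)$ and the input $h(\bx)$ are real and
$C^\infty$. We write $W$ for the integral operator with kernel $w$. No sign or
symmetry is imposed.
\item The rate function $f$ is $C^\infty$, bounded and positive, with $f'>0$.
All derivatives of $g=\log f$ of order at least one are bounded. The logistic
function is an example.
\end{itemize}

We place $N=n^d$ neurons at the points $\bx_i$ of the grid of spacing $1/n$, and
set $\mu_N=N^{-1}\sum_i\delta_{\bx_i}$. A raster is given by the counting
measures $n_i(dt)$ of the spikes in $[0,T]$. With
$\mathsf n(dt)=N^{-1}\sum_i\delta_{\bx_i}n_i(dt)$, we define the synaptic trace
and its backward counterpart,
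\begin{equation}
s(t)=\int_{t'\le t}e^{-(t-t')}\,\mathsf n(dt'),\qquad
\bar s(t)=\int_{t'>t}e^{-(t'-t)}\,\mathsf n(dt'),
\end{equation}
and the potentials $u=h+Ws$ and $\bar u=h+W\bar s$. Under the law $P$ of the
network, neuron $i$ fires at rate $f(u(\bx_i,t^-))$. Thus the network starts
from rest, and a spike of neuron $j$ changes the potential of neuron $i$ by
$w(\bx_i,\bx_j)/N$. The macroscopic equation is the Amari equation
\begin{equation}
\partial_tu=-u+h+Wf(u).
\label{eq:amari}
\end{equation}

Let $\bar P$ be the image of $P$ under $t\mapsto T-t$. The Lebowitz--Spohn
functional of the raster is
\begin{equation}
\Sigma=\log\frac{dP}{d\bar P}
=\sum_i\int_0^T\big[g(u(\bx_i,t^-))-g(\bar u(\bx_i,t))\big]\,n_i(dt)
-\sum_i\int_0^T\big[f(u(\bx_i,t))-f(\bar u(\bx_i,t))\big]\,dt .
\end{equation}
We study its mean rate and its generating function,
\begin{equation}
\sigma_{N,T}=\frac1T\,\E_P\Sigma,\qquad
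e_{N,T}(\alpha)=-\frac1T\log\E_P\,e^{-\alpha\Sigma},\qquad 0<\alpha<1 .
\end{equation}
Both refer to the whole network and are not divided by $N$. The notation
$a_{N,T}\to a$ means
$\lim_{N\to\infty}\limsup_{T\to\infty}|a_{N,T}-a|=0$.

We use three standard facts about relative entropy~\cite{Jacod,KL}. First, a law
$Q$ of finite entropy with respect to $P$ has firing intensities
$\lambda_i(t)$, and
\begin{equation}
H(Q|P)=\E_Q\int_0^T\sum_i\mathsf h\big(\lambda_i\,|\,f(u(\bx_i))\big)\,dt,
\qquad \mathsf h(a|b)=a\log\frac ab-a+b .
\label{eq:entropy}
\end{equation}
Second, for any two laws and any random variable $\Phi$ that is $Q$-integrable
or bounded below,
\begin{equation}
\E_Q\Phi\le H(Q|P)+\log\E_P\,e^\Phi .
\label{eq:DV}
\end{equation}
If the reference law has intensities $\lambda_i^0$ and the $a_i(t)$ are
predictable and locally bounded, then
\begin{equation}
\Phi=\sum_i\int a_i\,\big(n_i(dt)-\lambda^0_i\,dt\big)
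-\sum_i\int(e^{a_i}-1-a_i)\,\lambda^0_i\,dt
\label{eq:tilt}
\end{equation}
satisfies $\E\,e^\Phi\le1$ under that law. Third,
\begin{equation}
T\,e_{N,T}(\alpha)=\min_Q\big[(1-\alpha)H(Q|P)+\alpha H(Q|\bar P)\big].
\label{eq:var}
\end{equation}
The bracket equals $H(Q|P)+\alpha\E_Q\Sigma$, and the minimizer is proportional
to $e^{-\alpha\Sigma}P$.

We write $|\cdot|$ for the norm of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$
for the corresponding pairing, and $\|\cdot\|$ for the norm of the Sobolev space
$H^{-d}(\Omega)$. Sets of measures of bounded total variation are relatively
compact in $H^{-d}$. The Fourier series of $\mu_N$ gives $\|\mu_N-1\|=O(1/N)$,
so Riemann sums of smooth functions may be replaced by integrals with this
error. The map
\begin{equation}
\rho(a)=f(h+Wa)\,\mu_N
\end{equation}
is bounded on $H^{-d}$, and it satisfies
\begin{equation}
\|\rho(a)-\rho(a')\|\le C\|W(a-a')\|_{L^2(\mu_N)}\le C\|a-a'\| .
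\label{eq:lip}
\end{equation}
An operator is called \emph{smoothing} if it has a $C^\infty$ kernel. Such
operators are trace class. Time averages are denoted by
$\Av[\phi]=T^{-1}\E_Q\int_0^T\phi\,dt$, where $Q$ is the law under discussion.
The positive constants $C,c$ never depend on $N$ or $T$.

\section{Linearized Amari model and main results}
\label{sec:linear}

We label the stationary solutions of Eq.~\eqref{eq:amari} by their firing rates,
\begin{equation}
\mathcal E=\{r:\ r=f(h+Wr)\},\qquad u_r=h+Wr .
\end{equation}
This set is nonempty by Schauder's theorem. It consists of smooth positive
functions and is compact. The linearization at $r$ is $f'(u_r)W-1$, and Poisson
firing supplies a noise of covariance $\Gamma=r(\bx)\delta(\bx-\by)$. Dividing
the fluctuations by $\sqrt r$ makes the noise white and turns the linearization
into
\begin{equation}
\Lambda=A-1,\qquad A=r^{-1/2}f'(u_r)\,W\,r^{1/2} .
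\end{equation}
We write $\Lambda_r$ when the solution must be specified. We call $r$ linearly
stable if the spectrum of $\Lambda$ lies in the open left half-plane. In that
case the trace formula of Ref.~\cite{LGS}, applied to this linearization and
this noise, reads
\begin{equation}
\sigma_r=\Tr\big[(\Lambda^\tp-\Lambda)\Lambda\,\mathsf C\big],\qquad
\Lambda\mathsf C+\mathsf C\Lambda^\tp=-1 .
\label{eq:sigmar}
\end{equation}
For every $r\in\mathcal E$, stable or not, we set $\kappa=1-2\alpha$ and define
\begin{equation}
e_r(\alpha)=\frac12\Tr A+\frac1{4\pi}\int_{\mathbb R}
\log\det\frac{M_\kappa(\omega)}{1+\omega^2}\,d\omega,\qquad
M_\kappa(\omega)=\omega^2+i\kappa\omega(\Lambda-\Lambda^\tp)+\Lambda^\tp\Lambda .
\label{eq:er}
\end{equation}
The determinant is a Fredholm determinant, and Lemma~\ref{lem:factor} below
shows that the integral converges.

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:network}, for every $\alpha\in(0,1)$,
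\begin{equation}
e_{N,T}(\alpha)\ \to\ e_*(\alpha):=\inf_{r\in\mathcal E}e_r(\alpha).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:mean}
Under the same assumptions, the following hold.

(a) If $r\in\mathcal E$ is linearly stable and every solution of
Eq.~\eqref{eq:amari} with continuous initial datum converges uniformly to $u_r$,
then $\sigma_{N,T}\to\sigma_r$.

(b) For any macroscopic dynamics and all $T\ge N$,
\begin{equation}
\sigma_{N,T}\ge cN\,\Av\big[\min\{\|-u+h+Wf(u)\|_\infty^2,1\}\big]-C,
\end{equation}
where the average is taken under $P$.
\end{theorem}

A field that keeps moving therefore has a mean entropy production of order at
least $N$, while its generating function stays of order one. The generating
function is dominated by rare rasters in which the network lingers near a
stationary solution. These rasters also limit how reliably the direction of
time can be read. Suppose that a raster is shown forward or backward with equal
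probability, and let $p_{N,T}=\frac12\int\min(dP,d\bar P)$ be the smallest
possible probability of guessing wrongly.

\begin{corollary}\label{cor:test}
Under the same assumptions,
\begin{equation}
-\frac1T\log p_{N,T}\ \to\ e_*(\tfrac12)=\frac12\inf_{r\in\mathcal E}
\Tr\Big[\Lambda_r+\sqrt{\Lambda_r^\tp\Lambda_r}\Big].
\end{equation}
\end{corollary}

All the proofs that involve $e_r$ use a factorization of $M_\kappa$. We first
note a consequence of Duhamel's formula. If $Y+1$ is smoothing and $e^{tY}$ is
bounded, or decays exponentially, on $L^2$, then the same is true on every
Sobolev space.

\begin{lemma}\label{lem:factor}
For $r\in\mathcal E$ and $\alpha\in(0,1)$ there is a real operator $X=K-1$, with
$K$ smoothing and $e^{tX}$ bounded for $t\ge0$, such that
\begin{equation}
X^\tp X=\Lambda^\tp\Lambda,\qquad X-X^\tp=\kappa(\Lambda-\Lambda^\tp),\qquad
e_r(\alpha)=\tfrac12\Tr(\Lambda-X).
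\label{eq:X}
\end{equation}
Moreover $e_r$ is a concave nonincreasing function of $\kappa^2$, and
$e_r\ge\sum_j(\re\lambda_j)_+\ge0$, where the $\lambda_j$ are the eigenvalues of
$\Lambda$.
\end{lemma}

\begin{proof}
For $0<\delta\le1$ consider the control system $\dot z=\kappa\Lambda z+v$ in
real $L^2$, with cost
\[
\int_0^\infty\big[|v|^2+(1-\kappa^2)|\Lambda z|^2+\delta|z|^2\big]\,dt .
\]
The system is stabilizable and the cost is coercive. By the linear-quadratic
theorem~\cite[Sec.~6.2]{CZ}, the optimal cost is
$\langle z(0),V_\delta z(0)\rangle$, where $V_\delta\ge0$ solves
\[
V_\delta^2-\kappa(\Lambda^\tp V_\delta+V_\delta\Lambda)
=(1-\kappa^2)\Lambda^\tp\Lambda+\delta ,
\]
and the optimal paths solve $\dot z=X_\delta z$ with
$X_\delta=\kappa\Lambda-V_\delta$. The Riccati equation says that
$X_\delta^\tp X_\delta=\Lambda^\tp\Lambda+\delta$. Since $V_\delta\le V_1$, an
optimal path satisfies $\int_0^\infty|\dot z|^2dt\le C|z(0)|^2$. Hence
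$e^{tX_\delta}$ has norm at most $1+C\sqrt t$.

As $\delta\downarrow0$, the operators $V_\delta$ decrease and converge strongly.
The limit $X$ of $X_\delta$ satisfies the first two identities in
Eq.~\eqref{eq:X} and the same growth bound. Its spectrum therefore lies in the
closed left half-plane. For $K=X+1$ the two identities give
\[
(1-X^\tp)K=2K-K^\tp K=A+A^\tp-A^\tp A+\kappa(A-A^\tp).
\]
The right side is smoothing and $1-X^\tp$ is invertible, so $K$ maps every
Sobolev space into $L^2$. Then $K^\tp K$ is smoothing, and by the same equation
so is $K$. In particular $X$ has finitely many eigenvalues on the imaginary
axis, each of finite multiplicity, and the rest of its spectrum is bounded away
from that axis. The growth bound excludes nontrivial Jordan blocks on the axis.
Thus $e^{tX}$ is bounded.

For any real smoothing $K'$ with eigenvalues $k_j$,
\begin{equation}
\frac1{2\pi}\int_{\mathbb R}\log\Big|\det\Big(1-\frac{K'}{1+i\omega}\Big)\Big|
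\,d\omega=\frac12\sum_j\big(|1-\re k_j|-1\big).
\label{eq:jensen}
\end{equation}
Indeed, each factor is integrated by means of
$\int\log\frac{\omega^2+a^2}{\omega^2+1}\,d\omega=2\pi(|a|-1)$. After
symmetrization in $\omega$, the terms with small $k_j$ are
$O(|k_j|/(1+\omega^2))$, which justifies the summation. Now
$M_\kappa=(i\omega-X)^*(i\omega-X)$, and the eigenvalues of $K$ have real part
at most one. Equation~\eqref{eq:jensen} and Lidskii's theorem give
$e_r=\frac12\Tr(A-K)$.

Finally, for $\omega\ne0$ the operator
$i\omega M_0^{-1/2}(\Lambda-\Lambda^\tp)M_0^{-1/2}$ is Hermitian and purely
imaginary. Its eigenvalues come in pairs $\pm z_j$, with $|z_j|\le1$ because
$M_{\pm1}\ge0$. Hence $\det(M_0^{-1}M_\kappa)=\prod_j(1-\kappa^2z_j^2)$, which
proves concavity and monotonicity in $\kappa^2$. At $\kappa=1$,
Eq.~\eqref{eq:jensen} with $K'=A$ shows that the expression~\eqref{eq:er} equals
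$\sum_j(\re\lambda_j)_+$.
\end{proof}

\section{Entropy production near a stationary solution}
\label{sec:near}

Fix $r\in\mathcal E$ and introduce the rescaled fluctuations
\begin{equation}
\eta=\sqrt{N/r}\,(s-r\mu_N),\qquad
\bar\eta=\sqrt{N/r}\,(\bar s-r\mu_N),\qquad
d\zeta=\sqrt{N/r}\,\big(\mathsf n(dt)-r\mu_N\,dt\big).
\end{equation}
For every raster,
\begin{equation}
d\eta=-\eta\,dt+d\zeta,\qquad d\bar\eta=\bar\eta\,dt-d\zeta .
\label{eq:filters}
\end{equation}
In particular $q=(\eta+\bar\eta)/2$ is continuous, and
$\dot q=(\bar\eta-\eta)/2$. The next lemma applies to any network that
fluctuates around $r$ with a stable linear drift $Y$, which need not equal
$\Lambda$.

\begin{lemma}\label{lem:gauss}
Let $Y=K'-1$, where $K'$ is real and smoothing and $e^{tY}$ decays
exponentially. Let $Y\mathsf C+\mathsf CY^\tp=-1$. Suppose that the laws
$Q=Q_{N,T}$ have uniformly bounded intensities, that
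\begin{equation}
\lambda_i=r(\bx_i)+N^{-1/2}\big(r^{1/2}K'\eta\big)(\bx_i)
+O\big(N^{-1}(1+\|\eta\|)^3\big),
\label{eq:rates}
\end{equation}
and that $\limsup_N\limsup_T\Av[\|\eta\|^p]<\infty$ for every $p\ge1$. Then
\begin{equation}
\frac1TH(Q|P)\to\frac12\Tr\big[(Y-\Lambda)\mathsf C(Y-\Lambda)^\tp\big],\qquad
\frac1T\E_Q\Sigma\to\Tr\big[(\Lambda^\tp-\Lambda)Y\mathsf C\big].
\label{eq:gauss}
\end{equation}
\end{lemma}

\begin{proof}
The raster is dominated by a Poisson raster of constant rate. The masses
$s(t)(\Omega)$ and $\bar s(t)(\Omega)$ therefore have exponential moments of all
orders, bounded uniformly in $N$, $T$ and $t$. Terms evaluated at $t=0$ or $t=T$
thus disappear when we divide by $T$ and let $T\to\infty$. Since
$\dot q=q-\eta$, the function $q$ is an exponential average of the future of
$\eta$, up to such a term. So the averaged moments of $\bar\eta$ are bounded as
well.

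\emph{Second moments.} Let $Z'$ be symmetric and smoothing, and put
$Z=\int_0^\infty e^{tY^\tp}Z'e^{tY}dt$, so that $Y^\tp Z+ZY=-Z'$. By
Eq.~\eqref{eq:rates}, the drift of $\langle Z\eta,\eta\rangle$ is
\[
-\langle Z'\eta,\eta\rangle+\Tr Z+O\big(N^{-1/2}(1+\|\eta\|)^4\big).
\]
Here $\Tr Z$ comes from the jump term
$\sum_i\lambda_iZ(\bx_i,\bx_i)/(Nr(\bx_i))$. Averaging gives
\begin{equation}
\Av[\langle Z'\eta,\eta\rangle]\to\Tr Z=\Tr(Z'\mathsf C).
\label{eq:second}
\end{equation}

\emph{Likelihoods.} Let $P_r$ be the law of independent Poisson neurons with
rates $r(\bx_i)$. It is invariant under time reversal. Since
$\mathsf h(a|r)=(a-r)^2/(2r)+O(|a-r|^3)$, we have
\begin{equation}
T^{-1}H(Q|P_r)-\tfrac12\Av\big[|K'\eta|^2\big]\to0 .
\label{eq:HQPr}
\end{equation}
The logarithms of $dP/dP_r$ and $d\bar P/dP_r$ are
\[
L=\int\langle\phi(\eta(t^-)),d\zeta\rangle-\int\psi(\eta)\,dt,\qquad
\bar L=\int\langle\phi(\bar\eta(t)),d\zeta\rangle-\int\psi(\bar\eta)\,dt,
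\]
where $\phi=\sqrt{Nr}\,[g(u)-g(u_r)]$ and
$\psi=N\int[f(u)-r-r(g(u)-g(u_r))]\,d\mu_N$. We have
$u=u_r+N^{-1/2}Wr^{1/2}\eta+O(1/N)$. Taylor's formula gives
\[
\psi(\eta)=\tfrac12|A\eta|^2+O\big(N^{-1/2}(1+\|\eta\|)^3\big),\qquad
\phi(\eta)=A\eta+R(\eta).
\]
The norm $\|R\|_\infty$ is bounded both by $CN^{-1/2}(1+\|\eta\|)^2$ and by
$C\sqrt N(1+s(\Omega))$.

\emph{Remainders.} The integrand $R(\bar\eta)$ depends on the future. It is
predictable for the reversed raster, however, and the reversed raster has the
same entropy with respect to $P_r$. Apply Eqs.~\eqref{eq:DV}
and~\eqref{eq:tilt} to it, with
$a_i=b\,R(\bar\eta)(\bx_i)/\sqrt{Nr(\bx_i)}$ and $b\in\mathbb R$ fixed. This
gives
\[
\frac bT\,\E_Q\int\langle R(\bar\eta),d\zeta\rangle\le\frac1TH(Q|P_r)
+Cb^2\,\Av\Big[\|R(\bar\eta)\|_\infty^2\,e^{C|b|(1+\bar s(\Omega))}\Big].
\]
The first term on the right stays bounded, and the second tends to zero by the
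Cauchy--Schwarz inequality. Since $b$ is arbitrary,
$T^{-1}\E_Q\int\langle R(\bar\eta),d\zeta\rangle\to0$. The same argument without
reversal applies to $R(\eta(t^-))$.

\emph{Quadratic parts.} Equation~\eqref{eq:filters} gives the exact identities
\[
|A\bar\eta|^2-|A\eta|^2=2\frac{d}{dt}|Aq|^2,\qquad
\langle A\bar\eta(t),d\zeta\rangle-\langle A^\tp\eta(t^-),d\zeta\rangle
=d\langle A\bar\eta,\eta\rangle .
\]
So $\Sigma=L-\bar L$ may be replaced by
$\int\langle(A-A^\tp)\eta(t^-),d\zeta\rangle$. This integrand is predictable,
and by Eq.~\eqref{eq:rates} we may replace $d\zeta$ by $K'\eta\,dt$ in the
expectation. Because $\langle(A-A^\tp)\eta,\eta\rangle=0$, we obtain
\[
T^{-1}\E_Q\Sigma-\Av\big[\langle(\Lambda-\Lambda^\tp)\eta,Y\eta\rangle\big]\to0 .
\]
Likewise $T^{-1}\E_QL-\Av[\langle A\eta,K'\eta\rangle-\frac12|A\eta|^2]\to0$.
The lemma follows from $H(Q|P)=H(Q|P_r)-\E_QL$ and Eqs.~\eqref{eq:second}
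and~\eqref{eq:HQPr}.
\end{proof}

Both applications use the following observation. For a network with uniformly
bounded intensities, the martingale part of $\zeta$ has jumps of size
$O(N^{-1/2})$ in $H^{-d}$, and its predictable quadratic variation grows at a
bounded rate. By the Burkholder--Rosenthal inequality, its convolution $\xi$
with $e^{-t}{\bf 1}_{t\ge0}$ has moments of all orders, bounded uniformly in $N$
and $t$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}(a)]
The law $Q=P$ satisfies Eq.~\eqref{eq:rates} with $K'=A$, so only the moment
bound has to be checked. The positive measures of mass at most $\sup f$ form a
compact subset of $H^{-d}$, invariant under $\dot m=-m+f(h+Wm)$. Since $h+Wm$
solves Eq.~\eqref{eq:amari}, every orbit in this set converges to $r$. Linear
stability and compactness then give a time $t_1$ after which the flow has at
least halved the distance to $r$, for every initial point in the set.

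Let $m(t)=\int_0^te^{-(t-t')}\rho(s(t'))\,dt'$. Then $s-m=\sqrt{r/N}\,\xi$, so
$m$ solves the same equation with an error $O(N^{-1/2}\|\xi\|+N^{-1})$.
Gronwall's inequality yields
\[
\|m(t+t_1)-r\|\le\tfrac12\|m(t)-r\|
+CN^{-1/2}\Big(1+\int_t^{t+t_1}\|\xi\|\,dt'\Big).
\]
By iteration, $(\E\|\eta(t)\|^p)^{1/p}\le C_p(1+\sqrt N e^{-ct})$.
Lemma~\ref{lem:gauss} with $Y=\Lambda$ gives the result.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take any $r\in\mathcal E$, the operator $X=K-1$ of Lemma~\ref{lem:factor}, and
$\theta\in(0,1)$. Let $Q$ be the network with intensities
\[
\lambda_i=r(\bx_i)+\chi\,\theta N^{-1/2}\big(r^{1/2}K\eta(t^-)\big)(\bx_i),
\qquad \chi={\bf 1}\{\|\eta(t^-)\|\le N^{1/4}\}.
\]
For large $N$ they are positive and bounded. They satisfy Eq.~\eqref{eq:rates}
with $K'=\theta K$, because $1-\chi\le N^{-1/2}\|\eta\|^2$. The function
$z=\eta-\xi$ solves $\dot z=(\chi\theta K-1)z+O(1+\|\xi\|)$. Over an interval of
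length $t$, the propagator of this equation is
$e^{-(t-\theta\tau)}e^{\theta\tau X}$, where $\tau=\int\chi\le t$. Its norm is
at most $Ce^{-(1-\theta)t}$, which gives the moment bound.

Lemma~\ref{lem:gauss} thus applies with $Y=\theta K-1$, and the operator norm of
$\mathsf C$ is at most $C/(1-\theta)$. By Eq.~\eqref{eq:X}, the operator
$Z=X-\Lambda+\alpha(\Lambda-\Lambda^\tp)$ is symmetric, and for every $v\in L^2$
\[
\tfrac12|(Y-\Lambda)v|^2+\alpha\langle(\Lambda-\Lambda^\tp)v,Yv\rangle
=\tfrac12|(Y-X)v|^2+\langle Zv,Yv\rangle .
\]
The Lyapunov equation gives $\Tr(ZY\mathsf C)=-\frac12\Tr Z=e_r(\alpha)$. Using
$Q$ in Eq.~\eqref{eq:var}, we find
\[
\limsup_N\limsup_T e_{N,T}(\alpha)\le e_r(\alpha)
+\tfrac12(1-\theta)^2\Tr(K\mathsf CK^\tp)\le e_r(\alpha)+C(1-\theta).
\]
It remains to let $\theta\to1$ and to take the infimum over $r$.
\end{proof}

\section{Entropy production from macroscopic motion}
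\label{sec:motion}

A history of firing rates that is typical in both directions of time must be
constant. Formally, $f(u)=f(\bar u)$ forces $u=\bar u$, and the identity
$(1+\partial_t)u=(1-\partial_t)\bar u$ then forces $\partial_tu=0$. We need this
statement down to the scale $N^{-1/2}$ of the fluctuations. Define
\begin{equation}
\Xi(t)=\sqrt N\,\big(\|\rho(s)-s\|+\|\rho(\bar s)-\bar s\|+\|\bar s-s\|\big).
\end{equation}

\begin{lemma}\label{lem:apriori}
For every law $Q$ and all $T\ge N$,
\begin{equation}
\Av\big[\min(\Xi^2,N)\big]\le C\Big(1+\frac{H(Q|P)+H(Q|\bar P)}T\Big).
\label{eq:apriori}
\end{equation}
\end{lemma}

\begin{proof}
Denote the expression in parentheses by $N\varepsilon^2$, and assume that it is
finite. Let $k(t)=e^{-t}{\bf 1}_{t\ge0}$ and $\bar k(t)=k(-t)$. On the whole time
axis set
\[
m=k*\big({\bf 1}_{[0,T]}\rho(s)\big),\qquad
\bar m=\bar k*\big({\bf 1}_{[0,T]}\rho(\bar s)\big).
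\]
These are positive measures of mass at most $\sup f$, uniformly Lipschitz in
time.

Let $\Upsilon(a)=a^2/(1+a)$ for $a\ge0$. This function is convex and satisfies
$\Upsilon(2a)\le4\Upsilon(a)$. For $b\le\sup f$ we have
$\mathsf h(a|b)\ge c\Upsilon(|a-b|)$ and $a\le C+\mathsf h(a|b)$. The difference
$s-m$ is the convolution of $k$ with the sum of a $Q$-martingale increment and
the drift $N^{-1}\sum_i[\lambda_i-f(u(\bx_i))]\delta_{\bx_i}$. Apply the It\^o
isometry to the first part and Jensen's inequality to the second. With
Eq.~\eqref{eq:entropy}, this gives
\begin{equation}
\E_Q\int_{\mathbb R}\Upsilon(\|s-m\|)\,dt\le CT\varepsilon^2 .
\label{eq:noise}
\end{equation}
The same bound holds for $\bar s-\bar m$ by time reversal. By Jensen's
inequality it also holds for $\bar k*(s-m)$ and $k*(\bar s-\bar m)$.

Write $[\![\phi]\!]=\Av[\|\phi\|^2]^{1/2}$, and let $O(\cdot)$ refer to this
norm for the rest of the proof. A uniformly bounded function that satisfies a
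bound like Eq.~\eqref{eq:noise} is $O(\varepsilon)$. When a uniformly bounded
function is convolved with an exponentially decaying kernel, its values outside
$[0,T]$ contribute $O(T^{-1/2})=O(\varepsilon)$. Using Eq.~\eqref{eq:lip} we get
\begin{equation}
m=k*\rho(m)+O(\varepsilon),\qquad \dot m=\rho(m)-m+O(\varepsilon),
\label{eq:m}
\end{equation}
and the reversed equations for $\bar m$. Put
\[
\varrho=\rho(m)-\rho(\bar m),\qquad v=\bar m-m,\qquad
D=[\![\dot m]\!]+[\![\dot{\bar m}]\!].
\]

We first bound $\varrho$ in terms of $D$. Since $\bar k*s=k*\bar s$, we have
$\bar k*m-k*\bar m=O(\varepsilon)$, and so $k*\bar k*\varrho=O(\varepsilon)$.
Let $\varphi_\tau$ be a smooth mollifier of width $\tau$. Because
$(1-\partial_t^2)(k*\bar k)$ is the Dirac mass,
$\varphi_\tau*\varrho=(\varphi_\tau-\varphi_\tau'')*k*\bar k*\varrho$. Moreover
$[\![\dot\varrho]\!]\le CD$. Therefore
\begin{equation}
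[\![\varrho]\!]\le C\tau D+C_\tau\varepsilon,
\label{eq:interp}
\end{equation}
with $C$ independent of $\tau$.

Next we bound $D$ in terms of $\varrho$. Equation~\eqref{eq:m} and its reverse
give
\begin{equation}
\dot m+\dot{\bar m}=\varrho+v+O(\varepsilon).
\label{eq:sum}
\end{equation}
The potentials $h+Wm$ and $h+W\bar m$ lie in a fixed interval, on which
$f'\ge c$. Hence
$c\|Wv\|^2_{L^2(\mu_N)}\le-\langle Wv,\varrho\rangle\le C\|v\|\,\|\varrho\|$.
For $\Theta^2=\Av[\|Wv\|^2_{L^2(\mu_N)}]$, this yields
\begin{equation}
\Theta^2\le C\big(D+[\![\varrho]\!]+\varepsilon\big)[\![\varrho]\!].
\label{eq:Theta}
\end{equation}
Let $a=(m+\bar m)/2$. By Eqs.~\eqref{eq:lip} and~\eqref{eq:sum}, we have
$\rho(m)=\rho(a)+O(\Theta)$ and
$\frac{d}{dt}\rho(a)=O(\Theta+[\![\varrho]\!]+\varepsilon)$. Thus
\[
\dot m=\rho(m)-k*\rho(m)+O(\varepsilon)
=k*\frac{d}{dt}\rho(a)+O(\Theta+\varepsilon)
=O\big(\Theta+[\![\varrho]\!]+\varepsilon\big).
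\]
The same holds for $\dot{\bar m}$. With Eq.~\eqref{eq:Theta} we conclude that
$D\le C([\![\varrho]\!]+\varepsilon)$.

Choosing $\tau$ small in Eq.~\eqref{eq:interp} now shows that $D$ and
$[\![\varrho]\!]$ are at most $C\varepsilon$. By Eq.~\eqref{eq:sum}, so is
$[\![v]\!]$. On $[0,T]$ we have $\rho(s)-s=\dot m+m-s$, and similarly backward,
so that
\[
N^{-1/2}\Xi\le\|\dot m\|+\|\dot{\bar m}\|+\|v\|+2\|s-m\|+2\|\bar s-\bar m\| .
\]
Together with Eq.~\eqref{eq:noise}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(b)]
Take $Q=P$, for which $H(P|\bar P)=T\sigma_{N,T}$. When $\Xi^2\le N$, the norm
of $s$ is bounded, and $-u+h+Wf(u)=W(\rho(s)-s)+O(1/N)$ uniformly on $\Omega$.
The claim follows from Eq.~\eqref{eq:apriori}.
\end{proof}

\section{The Lebowitz--Spohn function for arbitrary dynamics}
\label{sec:lower}

Lemma~\ref{lem:apriori} controls the drift $\rho(s)-s$ on the scale $N^{-1/2}$.
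It does not control the distance to $\mathcal E$ on that scale, because
stationary solutions may be degenerate. We therefore test the two entropies in
Eq.~\eqref{eq:var} with changes of the firing rates that are linear in the
drift. The next lemma supplies the coefficients. When $\Lambda$ is singular, the
construction is an explicit case of Parrott's completion of a
contraction~\cite{Parrott}.

\begin{lemma}\label{lem:cert}
For $r\in\mathcal E$ and $\alpha\in(0,1)$ there are real smoothing operators $B$
and $S=S^\tp$ such that $B_1=(B+\Lambda^\tp S)/(1-\alpha)$ and $B_2=B/\alpha$
satisfy
\begin{gather}
(1-\alpha)|(1+B_1)\beta|^2+\alpha|(1+B_2)\beta|^2\le|\beta|^2
\qquad(\beta\in L^2),\label{eq:cert1}\\
-\Tr\big(B\Lambda+\tfrac12\Lambda^\tp S\Lambda\big)=e_r(\alpha).\label{eq:cert2}
\end{gather}
\end{lemma}

\begin{proof}
The operator $\Lambda$ has closed range. The spaces $\ker\Lambda$ and
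$\ker\Lambda^\tp$ are finite-dimensional and consist of smooth functions. Let
$\Pi$ and $\Pi'$ be the orthogonal projections onto them. Let $\Lambda^+$ be the
Moore--Penrose inverse, for which $\Lambda^++1$ is smoothing.

Let $X$ and $X'$ be given by Lemma~\ref{lem:factor} for $\alpha$ and $1-\alpha$.
Both vanish on $\ker\Lambda$. By Eq.~\eqref{eq:X}, the operator
\[
G=(1-\alpha)X-\alpha X'-\kappa\Lambda
\]
is symmetric. It vanishes on $\ker\Lambda$, so $\Pi G=0$.

Since $|\kappa|<1$, the form $\langle\cdot,(1-\kappa^2\Pi)\cdot\rangle$ is an
equivalent scalar product. The orthogonal complement of $\ran\Lambda$ for this
product is $(1-\kappa^2\Pi)^{-1}\ker\Lambda^\tp$. Write
$\beta=\Lambda z+\beta'$ with $\beta'$ in this complement, so that
$\langle\Lambda z,\beta'\rangle=\kappa^2\langle\Lambda z,\Pi\beta'\rangle$.
Define
\[
(1+B_1)\beta=Xz+\kappa\Pi\beta',\qquad (1+B_2)\beta=X'z-\kappa\Pi\beta' .
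\]
The map $\beta\mapsto\beta'$ is smoothing, and so are $X-\Lambda$ and
$X'-\Lambda$. Hence $B_1$ and $B_2$ are smoothing. The left side of
Eq.~\eqref{eq:cert1} equals
\[
|\Lambda z|^2+2\kappa\langle(G+\kappa\Lambda)z,\Pi\beta'\rangle
+\kappa^2|\Pi\beta'|^2
=|\Lambda z|^2+2\langle\Lambda z,\beta'\rangle+\kappa^2|\Pi\beta'|^2
\le|\beta|^2 .
\]

The operator $E=(1-\alpha)B_1-\alpha B_2$ acts as
$E\beta=Gz-\kappa(1-\Pi)\beta'$. Thus $\Pi E=0$ and $E\Lambda=G$. Put
$S_0=(\Lambda^+)^\tp E$. Then $\Lambda^\tp S_0=E$, and
$S_0(1-\Pi')=(\Lambda^+)^\tp G\Lambda^+$ is symmetric. It follows that
$S=S_0+\Pi'S_0^\tp$ is symmetric, with $\Lambda^\tp S=E$. Taking $B=\alpha B_2$
gives the stated form of $B_1$ and $B_2$. Finally,
\[
B\Lambda+\tfrac12\Lambda^\tp S\Lambda
=\tfrac12\big[(1-\alpha)(X-\Lambda)+\alpha(X'-\Lambda)\big].
\]
Equation~\eqref{eq:cert2} follows because $e_r(\alpha)=e_r(1-\alpha)$.
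\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to show that $\liminf e_{N,T}(\alpha)\ge e_*(\alpha)$ along any
sequence with $N\to\infty$, $T\ge N$ and $e_{N,T}(\alpha)\le e_*(\alpha)+1$. Let
$Q$ be the minimizer in Eq.~\eqref{eq:var}. Both of its entropies are at most
$CT$, so Lemma~\ref{lem:apriori} gives
\begin{equation}
\Av\big[\min(\Xi^2,N)\big]\le C_0 .
\label{eq:C0}
\end{equation}

\emph{Step 1: a finite family of reference solutions.} Fix $\delta>0$. For
$r\in\mathcal E$ take $B$ and $S$ from Lemma~\ref{lem:cert}. For a point
$s_0\in H^{-d}$ define
\[
\Lambda_0=r^{-1/2}f'(h+Ws_0)\,W\,r^{1/2}-1,\qquad \Gamma_0=f(h+Ws_0)/r,
\]
and let $F_1=(B+\Lambda_0^\tp S)/(1-\alpha)$ and $F_2=B/\alpha$. With
$\alpha_1=1-\alpha$ and $\alpha_2=\alpha$, set
\[
\mathcal Q_j(\beta)=\alpha_j\Big[\langle F_j\beta,\beta\rangle
+\tfrac12\langle F_j\beta,\Gamma_0F_j\beta\rangle\Big],\qquad
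\mathsf e(s_0)=-\Tr\Big[\big(B\Lambda_0
+\tfrac12\Lambda_0^\tp S\Lambda_0\big)\Gamma_0\Big].
\]
The $\mathcal Q_j$ are bounded quadratic forms on $H^{-d}$. They and $\mathsf e$
depend continuously on $s_0$. At $s_0=r$, Lemma~\ref{lem:cert} says that
$\mathcal Q_1+\mathcal Q_2\le0$ and $\mathsf e=e_r(\alpha)$. On a bounded open
neighborhood $\mathcal U_r$ of $r$ in $H^{-d}$ we therefore have
\begin{equation}
\mathsf e(s_0)\ge e_*(\alpha)-\delta,\qquad
(\mathcal Q_1+\mathcal Q_2)(\beta)\le\delta\,\|r^{1/2}\beta\|^2 .
\label{eq:nbhd}
\end{equation}
Choose a finite set $\mathcal R\subset\mathcal E$ whose neighborhoods cover
$\mathcal E$.

\emph{Step 2: a random time window.} Fix $\ell>0$. Let $\mathbf Q$ be the joint
law of a $Q$-raster and an independent time $t_0$, uniform in $[0,T-\ell]$. We
shift time so that the window $[t_0,t_0+\ell]$ becomes $[0,\ell]$. By
Eq.~\eqref{eq:C0}, $\Xi(0)$ and $\Xi(\ell)$ are tight. In particular
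$\|\rho(s(0))-s(0)\|$ tends to zero in probability. The values of $\rho$ lie in
a fixed compact set, and any limit of points $a$ with $\|\rho(a)-a\|$ tending to
zero belongs to $\mathcal E$. Hence
$s(0)\in\bigcup_{r\in\mathcal R}\mathcal U_r$ with probability tending to one.

Let $\mathbf P_1$ be the law that agrees with $\mathbf Q$ before the window and
follows the network dynamics inside it. Let $\mathbf P_2$ agree with $\mathbf Q$
after the window and follow the network dynamics backward inside it. Denote by
$H_1$ and $H_2$ the entropies of $\mathbf Q$ with respect to these laws, on the
corresponding parts of the raster. By Eq.~\eqref{eq:entropy},
\begin{equation}
(1-\alpha)H_1+\alpha H_2\le\frac{\ell\,T}{T-\ell}\,e_{N,T}(\alpha).
\label{eq:window}
\end{equation}
For fixed $\ell$ these entropies are bounded. Equation~\eqref{eq:DV} implies
that any event $\mathcal G$ on the corresponding part of the raster satisfies
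\[
\mathbf Q(\mathcal G)\le\frac{H_j+\log2}{\log(1/\mathbf P_j(\mathcal G))} .
\]
Tightness and convergence to zero in probability therefore pass from
$\mathbf P_j$ to $\mathbf Q$. Below, $o(1)$ denotes convergence to zero in
probability at fixed $\ell$.

\emph{Step 3: the test functionals.} Fix $r\in\mathcal R$ and take $s_0=s(0)$ in
Step 1. We now center the fluctuations at this point:
\[
\eta=\sqrt{N/r}\,(s-s_0),\quad \bar\eta=\sqrt{N/r}\,(\bar s-s_0),\quad
\beta=\sqrt{N/r}\,(\rho(s)-s),\quad
\bar\beta=\sqrt{N/r}\,(\rho(\bar s)-\bar s).
\]
Let $\Phi_r$ be the functional~\eqref{eq:tilt} on the window, for the forward
dynamics, with $a_i=(F_1\beta(t^-))(\bx_i)/\sqrt{Nr(\bx_i)}$. Let $\bar\Phi_r$
be the same functional for the backward dynamics, with $F_2\bar\beta(t)$ in
place of $F_1\beta(t^-)$. Neither $F_2$ nor $\bar\beta$ involves $s_0$, so this
integrand is predictable in reversed time. Thus
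\begin{equation}
\E_{\mathbf P_1}e^{\Phi_r}\le1,\qquad \E_{\mathbf P_2}e^{\bar\Phi_r}\le1 .
\label{eq:norm}
\end{equation}

Under $\mathbf P_1$ we have $d\eta=\beta\,dt+d\mathsf M$, where $\mathsf M$ is a
martingale with $\E\|\mathsf M(\ell)\|^2\le C\ell$. The variables $\beta(0)$ and
$s_0$ have tight norms, and $\|\beta(t)-\beta(0)\|\le C\|\eta(t)\|$. By the
inequalities of Doob and Gronwall, $\sup_{[0,\ell]}\|\eta\|$ is tight. Taylor's
formula then gives, uniformly on the window,
\[
\beta=b(\eta)+o(1),\qquad\text{where}\quad b(z)=\beta(0)+\Lambda_0z .
\]
By stopping and the It\^o isometry, a predictable integrand that is uniformly
$o(1)$ in $H^d$ has an integral $o(1)$ against $d\eta$. In the same way
$\int\eta(t^-)\otimes d\eta$ has a tight norm in the Hilbert tensor product
$H^{-d}\otimes H^{-d}$. Expanding the exponential in Eq.~\eqref{eq:tilt}, we
obtain
\begin{equation}
(1-\alpha)\Phi_r=\int_0^\ell\big\langle(B+\Lambda_0^\tp S)\,b(\eta(t^-)),
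d\eta\big\rangle-\int_0^\ell\mathcal Q_1(b(\eta))\,dt+o(1).
\label{eq:Phi}
\end{equation}
A spike of neuron $i$ changes $\eta$ by
$\Delta=\delta_{\bx_i}/\sqrt{Nr(\bx_i)}$. For $Z=B\Lambda_0$ or
$Z=\Lambda_0^\tp S\Lambda_0$, the law of large numbers for the spikes gives
\begin{equation}
\sum_{\text{spikes}}\langle Z\Delta,\Delta\rangle=\ell\,\Tr(Z\Gamma_0)+o(1).
\label{eq:qv}
\end{equation}
By Step 2, all these statements hold under $\mathbf Q$.

The same argument under $\mathbf P_2$ expands $\bar\Phi_r$ around the point
$\bar s(\ell)$, and that expansion also holds under $\mathbf Q$. Under
$\mathbf Q$ the quantity $\sqrt N\|\bar s(\ell)-s_0\|$ is tight, since
$\|\eta(\ell)\|$ and $\Xi(\ell)$ are. The coefficients $\Lambda_0,\Gamma_0$
computed at the two points thus differ by $o(1)$, and
$\bar\beta=b(\bar\eta)+o(1)$ uniformly on the window. The backward iterated
integral is tight, and $B$ is Hilbert--Schmidt from $H^{-d}$ to $H^d$. We may
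therefore change the coefficients in the expansion, which becomes
\begin{equation}
\alpha\bar\Phi_r=-\int_0^\ell\langle B\,b(\bar\eta(t)),d\bar\eta\rangle
-\int_0^\ell\mathcal Q_2(b(\bar\eta))\,dt+o(1).
\label{eq:Phibar}
\end{equation}
We have also shown that $\sup_{[0,\ell]}\Xi$ is tight under $\mathbf Q$.

\emph{Step 4: cancellation of the stochastic integrals.} Put
$q=(\eta+\bar\eta)/2$ and $p=(\bar\eta-\eta)/2$. Then $q$ is continuous,
$\dot q=p$, and $p$ jumps by $-\Delta$ at a spike. For every raster,
\begin{align*}
\int_0^\ell\langle S\,b(\eta(t^-)),\Lambda_0\,d\eta\rangle
&=\tfrac12\big[\langle S\,b(\eta),b(\eta)\rangle\big]_0^\ell
-\tfrac12\sum\langle\Lambda_0^\tp S\Lambda_0\Delta,\Delta\rangle,\\
\int_0^\ell\langle B\,b(\eta(t^-)),d\eta\rangle
-\int_0^\ell\langle B\,b(\bar\eta(t)),d\bar\eta\rangle
&=-2\big[\langle B\,b(q),p\rangle\big]_0^\ell
-\sum\langle B\Lambda_0\Delta,\Delta\rangle,\\
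\int_0^\ell\big[\mathcal Q_2(b(\bar\eta))-\mathcal Q_2(b(\eta))\big]\,dt
&=2\big[\mathcal Q_2(b(q))\big]_0^\ell .
\end{align*}
The first line is the chain rule for a quadratic function. Between spikes, the
other two follow by inserting $\eta=q-p$, $\bar\eta=q+p$ and $\dot q=p$. At a
spike, the second follows from
$b(\eta(t^-))+b(\bar\eta(t))=2b(q)-\Lambda_0\Delta$.

Now add Eqs.~\eqref{eq:Phi} and~\eqref{eq:Phibar}, and use Eqs.~\eqref{eq:qv}
and~\eqref{eq:nbhd}. On the event $s(0)\in\mathcal U_r$,
\begin{equation}
(1-\alpha)\Phi_r+\alpha\bar\Phi_r\ge\ell\,\big(e_*(\alpha)-\delta\big)
-\delta\int_0^\ell\Xi^2\,dt-C_\delta\big[\Xi(0)^2+\Xi(\ell)^2\big]+o(1).
\label{eq:pathwise}
\end{equation}
The constant $C_\delta$ does not depend on $\ell$. This is because, up to
$o(1)$, the boundary terms are quadratic in $\beta$, $\bar\beta$ and $p$ alone.
They do not involve the displacement $\eta(\ell)$, which may grow with $\ell$.

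\emph{Step 5: taking the best test.} By Eqs.~\eqref{eq:norm} and~\eqref{eq:DV},
\[
\E_{\mathbf Q}\max_{r\in\mathcal R}(\Phi_r)_+\le H_1+\log(1+|\mathcal R|),
\]
and the same holds for $\bar\Phi_r$ with $H_2$. Equation~\eqref{eq:window} gives
\[
\frac{\ell\,T}{T-\ell}\,e_{N,T}(\alpha)+\log(1+|\mathcal R|)\ge
\E_{\mathbf Q}\max_{r\in\mathcal R}
\big((1-\alpha)\Phi_r+\alpha\bar\Phi_r\big)_+ .
\]
The variable on the right is nonnegative, so we may discard any event. We keep
the event on which $s(0)$ lies in some $\mathcal U_r$ with $r\in\mathcal R$, the
errors in Eq.~\eqref{eq:pathwise} are at most one in absolute value, and
$\sup_{[0,\ell]}\Xi^2\le N$. Its probability tends to one.
Equations~\eqref{eq:pathwise} and~\eqref{eq:C0} then yield
\[
\liminf e_{N,T}(\alpha)\ge e_*(\alpha)-\delta(1+C_0)
-\frac{2C_0C_\delta+1+\log(1+|\mathcal R|)}{\ell}.
\]
Letting $\ell\to\infty$ and then $\delta\to0$ completes the proof.
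\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
For $\alpha=\frac12$ the operator $X$ is symmetric and nonpositive, so
$X=-\sqrt{\Lambda^\tp\Lambda}$. This gives the expression for $e_*(\frac12)$.
Let $Q$ be the minimizer in Eq.~\eqref{eq:var} for $\alpha=\frac12$. Then
\[
2p_{N,T}=e^{-Te_{N,T}(1/2)}\,\E_Q\,e^{-|\Sigma|/2},\qquad
\frac1T\log\E_Q\,e^{\mp b\Sigma}
=e_{N,T}(\tfrac12)-e_{N,T}(\tfrac12\pm b)\qquad(0<b<\tfrac12).
\]
Each $e_r$ is nonnegative and concave in $\kappa^2$, so
$e_*(\frac12\pm b)\ge(1-4b^2)\,e_*(\frac12)$. Given $\delta>0$, choose $b$ with
$4b\,e_*(\frac12)<\delta$. Theorem~\ref{thm:main} and Markov's inequality show
that, for large $N$, $Q(|\Sigma|>\delta T)$ tends to zero as $T\to\infty$. Hence
$\frac12e^{-\delta T/2}\le\E_Q\,e^{-|\Sigma|/2}\le1$ for large $T$. Since
$\delta$ is arbitrary, the corollary follows from Theorem~\ref{thm:main}.
\end{proof}

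\section{Translation invariant networks: explicit formulas}
\label{sec:explicit}

Let $h$ be constant and $w(\bx,\by)=w(\bx-\by)$. At a homogeneous solution $r$,
the operator $\Lambda$ is diagonal in the Fourier basis. Its eigenvalues are
$\lambda_\bk=-1+f'(u_r)w_\bk$, where the $w_\bk$ are the Fourier coefficients of
$w$. The operator $X$ of Lemma~\ref{lem:factor} is also diagonal, and
Eq.~\eqref{eq:X} gives
\begin{equation}
e_r(\alpha)=\frac12\sum_{\bk\in\mathbb Z^d}\Big[\re\lambda_\bk
+\sqrt{(\re\lambda_\bk)^2+4\alpha(1-\alpha)(\im\lambda_\bk)^2}\,\Big].
\label{eq:fourier}
\end{equation}
If all modes are stable, the slope of this function at $\alpha=0$ is
Eq.~\eqref{eq:LGS}, which is also the value of $\sigma_r$. Unlike that slope,
Eq.~\eqref{eq:fourier} stays finite at and beyond an instability.

The hypothesis of Theorem~\ref{thm:mean}(a) does not require the network to be
close to equilibrium. It holds whenever
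$\langle\phi,W\phi\rangle\le w_+|\phi|^2$ for all real $\phi$, with
$0\le w_+\sup f'<1$. This condition places no restriction on the antisymmetric
part of $W$. To check the claim, we use the Lyapunov function familiar from
finite networks~\cite{FT},
\[
\mathcal V=\int_\Omega\int_{u_r}^{u}\big(f(a)-r\big)\,da\,d\bx,\qquad
\dot{\mathcal V}\le-(1-w_+\sup f')\,\langle f(u)-r,u-u_r\rangle .
\]
Solutions are bounded, so they converge to $u_r$ in $L^2$, and then uniformly by
Eq.~\eqref{eq:amari}. An eigenfunction of $f'(u_r)W-1$ with eigenvalue $\lambda$
satisfies
$(1+\re\lambda)\int|\phi|^2/f'(u_r)\le w_+|\phi|^2$, which gives
$\re\lambda<0$. In the translation invariant case, Eq.~\eqref{eq:LGS} is
therefore the limiting entropy production of the raster as soon as
$\sup_\bk\re w_\bk<1/\sup f'$.

A ring network illustrates the other regime. Take $d=1$, a constant input, and
$w(x)=J\cos(2\pi x-\varphi)$ with $J\sin\varphi\ne0$. A stationary potential has
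the form $h+a\cos(2\pi x-\vartheta)$. Its image under $Wf$ is a multiple of
$\cos(2\pi x-\vartheta-\varphi)$, so $a=0$. The homogeneous solution is thus the
only stationary one, for every $J$. With
$\lambda=-1+\frac12Jf'(h)e^{i\varphi}$, Theorem~\ref{thm:main} and
Corollary~\ref{cor:test} give
\begin{equation}
e_{N,T}(\alpha)\to\re\lambda
+\sqrt{(\re\lambda)^2+4\alpha(1-\alpha)(\im\lambda)^2},\qquad
-\frac1T\log p_{N,T}\to\re\lambda+|\lambda| .
\end{equation}
By Jensen's inequality, $\sigma_{N,T}\ge e_{N,T}(\alpha)/\alpha$. Letting
$\alpha\to0$ shows that
$\lim_{N\to\infty}\liminf_{T\to\infty}\sigma_{N,T}=\infty$ when
$\re\lambda\ge0$. The mean entropy production thus diverges with $N$ at and
beyond the oscillatory instability, while the limiting error exponent passes
through it analytically.

\section{Conclusions}
\label{sec:conclusions}

For the mean-field spiking network considered here, the linearized stochastic
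Amari model describes the time asymmetry of the microscopic record exactly, in
the limit of long recordings followed by large size. The noise is no longer a
free choice, since its covariance is given by the stationary firing rates. If
the field has a globally attracting and linearly stable solution, the trace
formula is the entropy production of all the neurons together. For arbitrary
macroscopic dynamics, the linearizations at the stationary solutions determine
the Lebowitz--Spohn function on $(0,1)$, and with it the best error exponent for
detecting the direction of time. Macroscopic motion makes the mean entropy
production extensive, but it does not make that exponent diverge.

The proofs use smooth weights of order $1/N$, a regular periodic grid, a single
exponential synaptic time course and a network started from rest. They do not
cover delays, refractoriness or sparse random connectivity. The limit of the
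mean entropy production has been identified only in the globally stable case,
and elsewhere we have obtained lower bounds. Its exact behavior in multistable
networks and at critical points remains to be determined.

\end{document}
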